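# (Worst-Case) Memory Optimal Online Bootstrap Filtering

Claude

*Autonomous unpublished manuscript*

## Abstract

How much memory does it take to be as accurate as a particle filter when each observation is seen only once? Consider $R$ observations of $s$ bits, hidden states of $d$ bits, and a bootstrap filter with Bernoulli resampling that keeps about $K$ particles and makes $2^b$ proposals from each. Assume that $R$ and $K/R$ exceed an absolute constant, that $8\le b\le\min\{s,d\}$, and that $d\ge2\log_2K$. In the worst case over models, and over data on which the filter has its usual error $O(\sqrt{R/K})$, we show that the answer is

$$\Theta\Big(\sum_{k=1}^R\min\Big\{s,\ \frac{Kb}{k},\ \frac{Kd}{k^2}\Big\}\Big)\ \text{bits.}$$

For the upper bound, we assume an ideal seeded random number generator. We reproduce the filter exactly, with high probability, for as long as its likelihood estimates stay within a factor of two of the truth and its resampling probabilities are valid. The lower bound holds for every one-pass algorithm, whether or not it uses particles and however much time it takes. With long observations, the cost of a particle is therefore at most logarithmic in its size, and the logarithm is necessary.

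## 1. Introduction

Sequential Monte Carlo (SMC) methods estimate posterior expectations and marginal likelihoods with a population of simulated states (Doucet et al., 2001). One of their advantages over MCMC is that they run online: an observation can be discarded once it has been processed. The price is memory, since the population must be carried from one observation to the next.

Jun & Bouchard-Côté (2014) lowered this price with Implicit Particle SMC (IPSMC). Their algorithm regenerates proposals from random seeds and stores only the $K$ or so that survive resampling. This takes order $Kd$ bits when a particle has $d$ bits. They name online inference on small devices as a motivating scenario, and they close by asking what happens when computation grows while memory stays fixed. Both points lead to a question about all algorithms. How much memory does the accuracy of $K$ particles require?

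Our contribution is an answer up to absolute constants. Suppose there are $R$ observations of $s$ bits, and that each survivor makes $2^b$ proposals. The answer is

$$B^*=\sum_{k=1}^R\min\Big\{s,\ \frac{Kb}{k},\ \frac{Kd}{k^2}\Big\}.\tag{1}$$

The result concerns bootstrap proposals, Bernoulli resampling and an ideal seeded generator. It holds in the parameter range (A) of Section 2, whose main requirement is that $K$ be at least a large constant times $R$. On every model, $O(B^*)$ bits suffice to reproduce the filter, with high probability, for as long as it keeps track of the likelihood (Theorem 2). On some model, every online algorithm that matches the filter's accuracy needs $\Omega(B^*)$ bits (Theorem 3).

Two cases of (1) show how far the answer is from $Kd$. With long observations, $s\ge Kb$,

$$B^*\asymp Kb\,\log\big(2\min\{d/b,R\}\big).$$

When $s$ and $b$ are constants, $B^*\asymp\min\{R,\sqrt{Kd}\}$.

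At a high level, the three terms in (1) are three ways to remember what happened $k$ generations ago. We can keep the observation. We can keep a $b$-bit label for each of the $O(K/k)$ particles of that generation that still have descendants. Or we can store these ancestors in full and forget everything older, at a cost of order $Kd/k\asymp\sum_{k'\ge k}Kd/k'^2$. The lower bound shows that these costs must be paid at all ages simultaneously. In this sense, resampling divides memory between the recent and the distant past optimally.

Rebuilding particles from a genealogy of seeds is due to Jun et al. (2012), and Chopin et al. (2015) use stored generator states to save memory in SMC². Jacob et al. (2015) bound the expected size of the ancestry tree by $R+O(K\log K)$ under multinomial resampling, with a constant that grows with the ratio of the largest to the smallest weight. Koskela et al. (2020) study limiting genealogies. We need a bound that holds at all lags with high probability and allows zero weights. Its proof borrows the analogy between survival probability and electrical conductance (Lyons, 1992).

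Lower bounds for inference with limited memory are surveyed by Berg et al. (2024). We know of no earlier bound showing that a particle method is memory optimal among all online algorithms. Our proof uses a strong data processing inequality (Ahlswede & Gács, 1976), much as Hadar et al. (2019) do for estimating correlations. Adding up the information that a stream's memory holds about past inputs follows Braverman et al. (2020). The idea of gaining a logarithm by posing problems at many time scales at once appears in the work of Braverman & Zamir (2025) on frequency moments.

## 2. Background

This section fixes the model, the filter and the measure of memory. Longer proofs are in the Supplement. Throughout, $\log$ has base 2, information is measured in nats, and $O$, $\lesssim$ and $\asymp$ hide absolute constants only.

**Models.** A model consists of an initial state $x_0\in\{0,1\}^d$, Markov kernels $\nu_1,\dots,\nu_R$ on $\{0,1\}^d$, weight functions $w_r(x,y)\in[0,1]$ for $y\in\{0,1\}^s$, and a test function $\phi$ with values in $[0,1]$. The kernels do not depend on the data. In a state space model, $w_r$ is the likelihood up to a known constant. Given data $y_1,\dots,y_R$, put

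$$Q_rf(x)=\sum_{x'}\nu_r(x,x')\,w_r(x',y_r)f(x'),\qquad\gamma_r(f)=Q_1\cdots Q_rf(x_0).$$

The marginal likelihood is $Z_r=\gamma_r(1)$, assumed positive, and the posterior is $\pi_r=\gamma_r/Z_r$. We write $\bar Q_r=(Z_{r-1}/Z_r)Q_r$.

**The filter.** We use IPSMC with a fixed expansion ratio $D=2^b$, and with Bernoulli resampling (Crisan et al., 1999) in place of multinomial resampling. The population $P_0$ consists of $K$ copies of $x_0$, each of mass $m_0=1/K$. Generation $r$ has two tasks.

*Expansion.* Each particle of $P_{r-1}$ makes $D$ independent proposals from $\nu_r$. Summing over all proposals, set

$$\hat\gamma_r=\frac{m_{r-1}}D\sum_x w_r(x,y_r)\,\delta_x,\qquad\hat Z_r=\hat\gamma_r(1),\qquad\hat\pi_r=\hat\gamma_r/\hat Z_r.$$

*Contraction.* Set $m_r=2^{\lfloor\log\hat Z_r\rfloor}/K$. Halt if $\hat Z_r=0$ or $m_{r-1}>Dm_r$. Otherwise form $P_r$ by keeping each proposal $x$ independently with probability $m_{r-1}w_r(x,y_r)/(Dm_r)$. The expected number of survivors lies in $[K,2K)$.

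The run is *on track through $r$* if it does not halt in generations $1,\dots,r$ and $1/2\le\hat Z_u/Z_u\le2$ for all $u\le r$.

**Online algorithms.** An online algorithm with $B$ bits knows the model and the current index $r$. It can read a table of independent random variables, independent of the data, which models a seeded generator. It may compute anything from its memory, the table and the current observation, but it carries only $B$ bits to the next observation.

**Parameter range.** For a sufficiently large absolute constant $C_0$, we assume

$$R\ge C_0,\qquad K\ge C_0R,\qquad8\le b\le\min\{s,d\},\qquad d\ge2\log K.\tag{A}$$

Put $\varepsilon=1200\sqrt{R/K}$, the usual order of the SMC likelihood error. We take $C_0$ large enough that $\varepsilon\le1/400$ and $d\ge32$.

A data sequence is *tractable* if, with probability at least $0.9$, the run is on track through $R$ and satisfies $|\hat Z_R/Z_R-1|\le\varepsilon$ and $|\hat\pi_R(\phi)-\pi_R(\phi)|\le\varepsilon$.

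## 3. Implicit Ancestor SMC

We first describe a simple version of the storage scheme, in which the survivors are implicit as well as the proposals. We then add checkpoints and a window of observations.

### 3.1. Implicit ancestors

Give each particle a key of $\lceil4\log K\rceil$ bits, starting with keys $1,\dots,K$ in $P_0$. The table entry indexed by $(r,\text{key},j)$ supplies the randomness for the particle's $j$th proposal, the uniform variable that decides whether it is kept, and its new key. A particle can then be rebuilt from its parent and its $b$-bit label $j$.

With balanced parentheses encoding its shape, a forest of ancestors takes $b+2$ bits per node. It remains to count the nodes. Let $\mathrm{Anc}(u,r)$ be the number of particles in $P_u$ with a descendant in $P_r$.

**Proposition 1.** *Assume (A). For every model and data sequence, the following holds with probability at least $0.998$. For all $1\le u\le r\le R$ such that the run is on track through $r$,*

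$$|P_r|\le4K\qquad\text{and}\qquad\mathrm{Anc}(u,r)\le\frac{3120\,K}{r-u+1}.$$

No mixing condition or lower bound on the weights is needed. The proof is in Section S1.

### 3.2. Checkpoints and recent observations

Old labels can be replaced by a few concrete ancestors. Recent labels can be replaced by the observations that determined them. To choose where each replacement starts, let $\chi(k)=\min\{Kb/k,\,Kd/k^2\}$ and define:

- $\tau$, the smallest of $1,2,4,\dots$ with $\chi(\tau)\le s$;
- $L$, the larger of $\tau$ and the largest power of two not exceeding $d/b$.

After generation $r$, let $c$ be the largest multiple of $L$ not exceeding $\max\{r-L,0\}$. Let $u$ be the largest multiple of $\tau$ not exceeding $\max\{r-\tau,0\}$, except that $u=r$ if $\tau=1$. Then $c\le u\le r$, and both $c$ and $u$ are nondecreasing in $r$. The algorithm stores three things.

**Checkpoint:** the states and keys of the particles in $P_c$ that have descendants in $P_r$. If $c=0<u$, it stores only the set of their indices. If $u=0$, it stores no checkpoint and works from all $K$ roots.

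**Forest:** the labels and shape of the ancestors of $P_r$ in generations $c+1,\dots,u$.

**Window:** the observations $y_{u+1},\dots,y_r$ and the masses $m_u,\dots,m_r$.

### 3.3. Memory and time guarantees

**Theorem 2.** *Assume (A). For every model there is an online algorithm with $O(B^*)$ bits and the following property. For every data sequence, it can be coupled with the filter so that, with probability at least $0.99$, it reports the same $\hat Z_r$ and $\hat\pi_r(\phi)$ at every $r$ through which the run is on track. In particular, on tractable data both final errors are at most $\varepsilon$ with probability at least $0.89$.*

*Each such update makes a number of proposal calls polynomial in $K,D,R$. It uses $O(B^*+d)$ bits of workspace, besides a constant number of real accumulators and the workspace of the model's own routines.*

*A variant with the same coupling property stores no observations and uses $O(Kb\log(2d/b))$ bits. Its updates hold $O(\log K)$ additional concrete particles and make $O(KD+K\log(2d/b))$ proposal calls.*

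The proof is in Section S2. When $D\ge\log(2d/b)$, the variant makes the same number of proposal calls as IPSMC, up to a constant.

## 4. Optimality

**Theorem 3.** *Assume (A). There is a model for which every online algorithm that estimates $Z_R$ to relative error $\varepsilon$, with probability at least $2/3$ on each tractable data sequence, uses $\Omega(B^*)$ bits. The same holds for estimating $\pi_R(\phi)$ to absolute error $\varepsilon$.*

The theorem allows any amount of computation, and hence any number of implicit particles.

For small errors there is also a version whose statement does not refer to the filter. Let $h_{r,u}=\bar Q_{r+1}\cdots\bar Q_u1$. Call the data *stable* if, for all $r,u\le R$,

$$Z_r\ge2^{3-b}Z_{r-1}\qquad\text{and}\qquad\sum_{t=1}^u\pi_t(h_{t,u}^2)\le C_2R,$$

where $C_2$ is a sufficiently large absolute constant. The second condition is a standard way of asking that the SMC variance grow at most linearly with the horizon.

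**Corollary 4.** *Let $R\ge C_0$, $8\le b\le\min\{s,d\}$, $0<\delta\le R^{-1/2}$, and $d\ge C\log(R/\delta)$ for a sufficiently large absolute $C$. Consider estimating $Z_R$ online to relative error $\delta$, with probability at least $2/3$ on all stable data. In the worst case over models, the memory required is $\Theta(B^*)$, with $K=R/\delta^2$ in (1).*

The corollary is proved in Section S6. The rest of this section proves Theorem 3.

### 4.1. A hard model

The data will consist of random tables, followed at various delays by queries that may be faintly correlated with them. The likelihood adds up these correlations.

The construction takes positive integers $\beta$, $J$, $q=2^\omega$ and $n$, with $n$ a multiple of $2^{J+1}$. With $C_1=48000$, they must satisfy

$$3n\Big(1+\frac{2\beta q}s+\frac{4\beta}b\Big)\le R,\qquad2^{J+4}\beta\le d,\qquad C_1^2n\le q\le\frac{Kn}R.\tag{2}$$

Section S5 shows that they can be chosen with $\beta qJ\gtrsim B^*$. Put

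$$b_0=b-4,\qquad\kappa^2=\frac{qR}{4JKn}\le\frac1{4J},\qquad\rho=\frac{C_1}{\sqrt{nqJ}}.$$

**Schedule.** There are $n$ rounds. A *block* of level $j\in\{2,\dots,J+1\}$ is a set of rounds $I=\{i2^j+1,\dots,(i+1)2^j\}$. Its first and second halves are $I^-$ and $I^+$.

In round $t$ the observations spell out a table $A_t$, which has a word $A_t(v)\in\mathbb F_2^\beta$ for each $v\in\{0,1\}^\omega$. Then each block $I$ ending at $t$, in order of increasing level, receives a *query* with three parts:

1. a pointer $t_I\in I^-$, sent one bit per generation;
2. a table of words $(\lambda_I(v),c_I(v))\in\mathbb F_2^\beta\times\mathbb F_2$;
3. one scoring generation.

A table is listed by bit position: the first bits of all words, then the second bits, and so on. Each generation delivers the next $\min\{s,qb_0\}$ bits, hence at most $b_0$ bits of any word. There are at most $3n/2$ tables, and pointers and scoring take at most $\sum_{j\ge2}jn2^{-j}=3n/2$ generations. Since $b_0\ge b/2$, (2) shows that the schedule fits in $R$ generations. Any remaining generations have weight 1. All unused observation bits are zero.

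**State.** In generation 1 the state draws a uniform *activity bit* $e$ and a uniform *context* $V_1\in\{0,1\}^\omega$. At the start of each later round, it forms $V_t$ by dropping the oldest bit of $V_{t-1}$ and appending a fresh uniform bit. We take $\phi=e$.

In round $t$ the state reads the word $A_t(V_t)$. In a query it reads $t_I$, and then the query word with address $V_{t_I}$. It retains the contexts and words of the last $2^{J+1}$ rounds, together with the current pointer and query word. This takes at most $\omega+2^{J+3}\beta\le d$ bits, since $\omega\le\log K\le d/2$.

**Reading.** The kernels cannot see the data, so the state reads by guessing. Suppose the current observation contains $k\le b_0$ bits that the state needs. The kernel draws $k$ uniform bits. The weight is $2^{k-b_0}$ if they match the observation, and zero otherwise. The mean weight is always $2^{-b_0}$, and every path of positive weight has read correctly.

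**Scoring.** With $v=V_{t_I}$, the scoring weight is $(1+e\kappa\,\xi_I(v))/2$, where

$$\xi_I(v)=(-1)^{\langle\lambda_I(v),A_{t_I}(v)\rangle+c_I(v)}.\tag{3}$$

The sign is reversed if the first bit of the current observation is 1, which never happens in our data. With this convention $\sum_yw_r(x,y)$ never depends on $x$, so the weights are likelihoods up to known constants.

### 4.2. Two distributions on the data

For $\theta\in\{0,1\}$, define $\mathbb P_\theta$ as follows. The tables $A_t$ are independent and uniform.

For a block $I$ of level $j$, let $U_I$ be the set of rounds in $I^-$ to which no earlier query points. Only the $2^{j-2}-1$ blocks inside $I^-$ can have pointed there, so $|U_I|\ge2^{j-2}$. Draw $t_I$ uniformly from $U_I$.

Independently for each $v$, draw a uniform nonzero $\lambda_I(v)$ and a sign $\xi_I(v)$ with mean $\theta2^j\rho$. This is possible because $2^j\rho\le n\rho\le1$. Finally, define $c_I(v)$ by (3).

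Let $z_r^e$ be the product of the mean weights up to generation $r$, given activity bit $e$. The factors are $2^{-b_0}$ for reading, $(1+e\theta\kappa2^j\rho)/2$ for scoring, and 1 otherwise. Thus $z_r^0$ does not depend on $\theta$. Summing $\kappa2^j\rho$ over all blocks gives $nJ\kappa\rho=20\varepsilon$. Therefore

$$1\le z_r^1/z_r^0\le1.06,\qquad z_R^1/z_R^0\ \begin{cases}=1&\text{if }\theta=0,\\ \ge1+20\varepsilon&\text{if }\theta=1.\end{cases}\tag{4}$$

Write $\gamma_r^e$ and $\hat\gamma_r^e$ for the masses that $\gamma_r$ and $\hat\gamma_r$ give to states with activity bit $e$.

**Proposition 5.** *Under either $\mathbb P_\theta$, with probability at least $0.999$ over the data and the run, the filter never halts and, for all $e$ and $1\le r\le R$,*

$$\Big|\frac{\gamma_r^e}{z_r^e}-\frac12\Big|\le\frac\varepsilon{10},\qquad\Big|\frac{\hat\gamma_r^e}{z_r^e}-\frac12\Big|\le\frac\varepsilon{10}.\tag{5}$$

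**Proposition 6.** *For a deterministic online algorithm with $B$ bits, the Kullback–Leibler divergence of its output law under $\mathbb P_1$ from its output law under $\mathbb P_0$ is at most $24\rho^2nB/\beta$.*

The proofs are in Sections S3 and S4.

### 4.3. Proof of Theorem 3

On the event of Proposition 5, the run is on track and both final errors are at most $\varepsilon$. By Markov's inequality, with probability at least $0.99$ the data are tractable and satisfy the first bound in (5). For such data, (4) gives

$$\begin{aligned}\theta=0:&\quad Z_R\le(1+\varepsilon/5)z_R^0,&\pi_R(\phi)&\le\tfrac12+\varepsilon/10,\\ \theta=1:&\quad Z_R\ge(1+9\varepsilon)z_R^0,&\pi_R(\phi)&\ge\tfrac12+4\varepsilon.\end{aligned}$$

Compare the algorithm's estimate with $(1+4\varepsilon)z_R^0$, or with $\frac12+2\varepsilon$, as appropriate. This identifies $\theta$ with probability at least $0.66$ under each hypothesis. Hence, for some fixed value of the random table, the two output laws are at total variation distance at least $0.32$. Pinsker's inequality and Proposition 6 give

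$$0.2\le\frac{24\rho^2nB}\beta=\frac{24C_1^2B}{\beta qJ}.$$

Thus $B\gtrsim\beta qJ\gtrsim B^*$. ∎

## 5. Discussion and extensions

We have determined, in the range (A), the worst-case online memory cost of matching a bootstrap filter. The constants are large and have not been optimized, and we report no experiments. Several extensions deserve comment.

First, proposals often depend on the current observation. Proposition 1 is unaffected, since its proof fixes the data. Replay then needs the observations since the checkpoint, which adds $O(sd/b)$ bits to the variant in Theorem 2.

Second, our hard data are not drawn from the model. Whether the logarithmic factor is necessary for data generated by the model is open. The lower bound also says nothing about algorithms that may reread the data.

Third, Proposition 1 uses the independence of Bernoulli resampling. We have not proved it for multinomial resampling or for the adaptive expansion rule of Jun & Bouchard-Côté (2014). The lower bound does apply to those algorithms.

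Finally, $K\gtrsim R$ is the natural range for estimating a likelihood. A filter that forgets quickly can estimate posterior expectations with far fewer particles, and the optimal memory in that range remains to be found.

## Supplement

### S1. Proof of Proposition 1

Given the proposals of a generation that does not halt, $|P_r|$ is a sum of independent Bernoulli variables with total mean below $2K$. Hence $\mathbb E2^{|P_r|}\le e^{2K}$, and $|P_r|>4K$ has probability at most $2^{-K}$.

Fix $u\ge1$ and $u'=u+\ell-1\le R$. Let $E$ be the event that the run is on track through $u'$ and $|P_r|\le4K$ for $u\le r\le u'$. We will show that

$$\mathbb P\big(E,\ \mathrm{Anc}(u,u')\ge780K/\ell\big)\le e^{-8K/\ell}.\tag{6}$$

The idea is that families which survive tend to take up much of the population along the way, and the population has room for few such families.

**Step 1: two backward recursions.** Put $\alpha=1/(8\ell^2)$. Starting from $v_{u'}=1$ and $f_{u'}=\alpha$, define functions of the state by

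$$a_r=\frac{1-e^{-8f_r}}8,\qquad f_{r-1}=\alpha+\bar Q_ra_r,\qquad v_{r-1}=1-\big(1-\tfrac12\bar Q_rv_r\big)_+^2.$$

Let $k_j=64\ell^2/j^2$. We claim that $v_r\le k_ja_r$ for $r=u'+1-j$ and $1\le j\le\ell$. We use the elementary bounds

$$\frac1{a_r}\le\frac1{f_r}+8,\qquad1-(1-z/2)_+^2\le\frac z{1+z/4}\quad(z\ge0).$$

For $j=1$, the first gives $1/a_{u'}\le8\ell^2+8\le k_1$.

Suppose the claim holds for some $j<\ell$. Fix $x$ and put $y=\bar Q_ra_r(x)$. We may assume $v_{r-1}(x)>0$, which forces $y>0$. Then

$$\frac{k_{j+1}}{v_{r-1}(x)}\ge\frac{k_{j+1}}{k_jy}+\frac{k_{j+1}}4\ge\frac{j^2}{(j+1)^2y}+\frac1{(j+1)^2\alpha}+8\ge\frac1{y+\alpha}+8\ge\frac1{a_{r-1}(x)}.$$

The third inequality is Cauchy–Schwarz. This proves the claim, and in particular $v_u\le64a_u$.

**Step 2: a supermartingale.** Let $\mu_r=4Km_r/Z_r$. On track, $1\le\mu_r\le8$. For $i\in P_u$, let $S_r^i$ be its descendants in $P_r$, and define

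$$U_r^i=\exp\Big(-\alpha\sum_{t=u}^{r-1}\mu_t|S_t^i|-\mu_r\sum_{x\in S_r^i}f_r(x)\Big),\qquad T_r^i=1-\prod_{x\in S_r^i}(1-v_r(x))^{\mu_r}.$$

Set $Y_r=\prod_i(U_r^i+T_r^i/64)$ if the run is on track through $r$, and $Y_r=0$ otherwise.

For $1\le\mu\le8$ we have

$$1-e^{-\mu f_r}\ge\mu a_r,\qquad1-(1-v_r)^\mu\le\mu v_r.\tag{7}$$

Together with Step 1, this gives $Y_u\le1$.

Now condition on the run through generation $r-1$, assumed on track. For a proposal $x$, put

$$g(x)=\frac{\mu_{r-1}Z_{r-1}}{DZ_r}\,w_r(x,y_r).$$

Its probability of being kept is $g(x)/\mu_r$. If $\mu_{r-1}Z_{r-1}/(DZ_r)>8$, the run cannot be on track through $r$, so $Y_r=0$. We may therefore assume $g\le8$, and so $ga_r\le1$.

Condition also on the proposals. They determine $\mu_r$ and whether the run is on track through $r$. Since contraction decisions are independent, (7) bounds the conditional mean of $Y_r$ by

$$\prod_i\Big[e^{-\alpha\sum_{t=u}^{r-1}\mu_t|S_t^i|}\prod_x\big(1-g(x)a_r(x)\big)+\frac1{64}\Big(1-\prod_x\big(1-g(x)v_r(x)\big)_+\Big)\Big],$$

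where $x$ ranges over the proposals of family $i$. The brackets are nonnegative and no longer involve $\mu_r$. They are therefore independent given the run through $r-1$.

Consider the $D$ proposals of one parent, and evaluate the following functions at that parent. The first inner product over these proposals has mean

$$\big(1-\mu_{r-1}\bar Q_ra_r/D\big)^D\le e^{-\mu_{r-1}\bar Q_ra_r}.$$

By Jensen's inequality, the second has mean at least

$$\big(1-\mu_{r-1}\bar Q_rv_r/D\big)_+^D\ge\big(1-\tfrac12\bar Q_rv_r\big)_+^{2\mu_{r-1}}=(1-v_{r-1})^{\mu_{r-1}}.$$

Here we used that $(1-z/c)_+^c$ is nondecreasing in $c$ and that $D/\mu_{r-1}\ge2$. Bracket $i$ thus has mean at most $U_{r-1}^i+T_{r-1}^i/64$. So $Y$ is a supermartingale, and $\mathbb EY_{u'}\le1$.

**Step 3: conclusion.** The variable $T_{u'}^i$ is the indicator that family $i$ survives, and $U_{u'}^i\le1$. On $E$ we have $\prod_iU_{u'}^i\ge e^{-32\alpha K\ell}=e^{-4K/\ell}$, so

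$$Y_{u'}\ge(65/64)^{\mathrm{Anc}(u,u')}e^{-4K/\ell}.$$

Markov's inequality and $\ln(65/64)\ge1/65$ give (6).

Apply (6) to every aligned dyadic interval in $\{1,\dots,R\}$. Since $K\ge R$, the total failure probability, including that of the population bound, is at most

$$R2^{-K}+\sum_{\ell=2^j\le R}(R/\ell)\,e^{-8R/\ell}<0.002.$$

Any interval $[u,r]$ contains an aligned dyadic interval of length at least $(r-u+1)/4$, and passing to a subinterval can only increase $\mathrm{Anc}$. ∎

### S2. Proof of Theorem 2

**Evaluating $B^*$.** Let $\Gamma=\tau\chi(\tau)=\min\{Kb,Kd/\tau\}$. The definitions give three facts:

- $\Gamma\le\tau s$. If $\tau\ge2$, then also $\tau s<4\Gamma$, because $s<\chi(\tau/2)\le4\chi(\tau)$.
- If $\tau=1$ or $L>\tau$, then $\Gamma=Kb$.
- $Kd/L\le2\Gamma$, because $L\ge\tau$ and $L>d/(2b)$.

In (1), each term with $k\le\tau$ lies between $\Gamma/\tau$ and $4\Gamma/\tau$. Each term with $\tau<k\le L$ equals $\Gamma/k$. The terms with $k>L$ sum to at most $Kd/L$. Hence

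$$B^*\asymp\begin{cases}Rs&\text{if }R<\tau,\\ \Gamma\,\big(1+\log(\min\{L,R\}/\tau)\big)&\text{if }R\ge\tau.\end{cases}\tag{8}$$

Also $B^*\ge\max\{b,\lfloor\sqrt R\rfloor\}$, directly from (1) and (A).

**Coupling.** As long as the keys within each population are distinct, the table supplies independent randomness to all proposals. Let the filter use the table until the first collision, and fresh randomness afterwards. A collision while populations have size at most $4K$ has probability at most $8RK^2/K^4\le8/K$. We exclude this event and the failure event of Proposition 1, which together have probability below $0.01$. The algorithm gives up if its record exceeds its budget. We show that a budget of $O(B^*)$ is not exceeded on track.

**Size of the record.** On track, the integers $\log(Km_r)$ change by an amount in $[-b,3]$ per generation. So $m_u$ takes $O(\log(Rb))=O(B^*)$ bits, and each later mass takes $O(b)=O(s)$ bits. The window contains no observations if $\tau=1$. Otherwise it costs $O(s\min\{\tau,R\})=O(B^*)$ bits. If $u=0$, nothing else is stored. Assume then that $u>0$, so that $R\ge r\ge\tau$.

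If $c>0$, then $r-c\ge L$. The checkpoint holds $O(K/L)$ particles, and costs $O(Kd/L)=O(\Gamma)$ bits including keys. If $c=0$, it is a subset of $\{1,\dots,K\}$ of size at most $\mathrm{Anc}(1,r)=O(K/\tau)$. As a bit vector or a list, this takes $O(\min\{K,(K/\tau)\log K\})=O(\Gamma)$ bits.

If $L=\tau\ge2$, then $u=c$ and the forest is empty. Otherwise $\Gamma=Kb$, and by Proposition 1 and (8) the forest costs

$$O\Big(Kb\sum_{k=\tau}^{\min\{2L,R\}}\frac1k\Big)=O(B^*).$$

**Updating.** Let $c,u$ refer to the record after generation $r-1$. Every particle in $P_{r-1}$ descends from a recorded particle of generation $u$, or from a root if $u=0$. Its ancestor's state and key can be replayed from the checkpoint using the labels. From there, the table regenerates all later proposals, and the window determines which were kept.

A depth-first search therefore enumerates the proposals of generation $r$. It needs only its current path of labels and a constant number of states, since any state on the path can be replayed. One search computes $\hat Z_r$, $\hat\pi_r(\phi)$ and $m_r$. Further searches test which nodes have descendants in $P_r$ and write the new record. Each search visits at most $4KDR$ proposals, and each replay takes at most $R$ calls. This gives the stated time and workspace.

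**The variant.** Set $\tau=1$ whatever the value of $s$. Then $L\le d/b$, the forest has $O(K\log(2L))$ nodes, and the record has $O(Kb\log(2L))$ bits.

Traverse the forest visiting the child with the most leaves last, and release a parent's state on entering that child. The number of leaves below the current node at least halves whenever a state is retained. So $O(\log K)$ states are held, and each node is simulated once. One traversal performs the expansion, a second repeats it and contracts, and a third advances the checkpoint when needed. ∎

### S3. Proof of Proposition 5

We combine the two-particle second moment calculation for SMC (Cérou et al., 2011) with the martingale method for polymers in a random environment (Bolthausen, 1989).

Condition on the pointers. Describe each particle by its *history*, meaning its activity bit and its contexts so far. Whether a guess matches has the same law whatever bits are being read. Thus, at the level of histories and weights, the signs $\xi_I$ are independent of everything before their scoring generation. We reveal them at that generation.

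**A pair function.** Fix $e$. For histories $x,x'$ at generation $r$, define

$$F_r(x,x')=\mathbb E\Big[\mathbf 1\{\text{both activity bits equal }e\}\prod_{I\text{ scored after }r}\big(1+\kappa^2\mathbf 1\{V_{t_I}=V'_{t_I}\}\big)\Big],$$

where the two histories are continued independently.

Given the contexts through round $t$, the probability that $V_{t+k}=V'_{t+k}$ is at most $2^{-\min\{k,\omega\}}$. The expected number of later coincidences is thus at most $1+n/q\le2$. No round is pointed to twice. Expanding the product and conditioning successively, the factors for contexts not yet drawn have mean at most $\sum_{i\ge0}(2\kappa^2)^i\le2$.

At most one unscored block per level points to a context already drawn. These blocks contribute at most $(1+\kappa^2)^J\le\exp(1/4)$. At generation 0, each single coincidence has probability $1/q$. Therefore

$$F_r\le3,\qquad F_0\le\frac14\Big(1+\frac{2\kappa^2n}q\Big)\le\frac14+\frac R{8K}.\tag{9}$$

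Let $\tilde x,\tilde x'$ be two distinct proposals with weights $w,w'$ and parents $x,x'$, which may be the same particle. Then

$$\mathbb E\big[ww'F_r(\tilde x,\tilde x')\big]\le(z_r^e/z_{r-1}^e)^2\,F_{r-1}(x,x').\tag{10}$$

In a reading generation, this holds because the guesses are independent and each weight has conditional mean $2^{-b_0}$. In a scoring generation, signs at different contexts are independent, while a shared sign multiplies the product of the means by at most $1+\kappa^2$. Generations of weight 1 are immediate.

**The exact masses.** The process $\gamma_r^e/z_r^e$, given the value $1/2$ at $r=0$, is a martingale. Apply (10) to two independent paths and use (9). Its variance at time $R$ is at most $R/(8K)$. By Kolmogorov's inequality, the first bound in (5) fails for some $r,e$ with probability at most $25R/(K\varepsilon^2)$.

**The particle masses.** Let $\sigma$ be the first generation at which the second bound in (5) fails for either activity bit. Freeze the run after the expansion at $\sigma$. For $r<\sigma$, (4) gives $0.9\le\hat Z_r/z_r^0\le1.2$. It follows that $m_r\le2z_r^e/K$ and $m_{r-1}/m_r\le3\cdot2^{b_0}\le D$. So the filter does not halt before $\sigma$.

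After each expansion or contraction, let $\zeta$ be the current weighted particle measure divided by $z_r^e$. Let $W$ be its mass on activity bit $e$, and let $S=(\zeta\otimes\zeta)(F_r)$. Then $W$ is a nonnegative martingale with mean $1/2$, and $W^2\le S$. Initially $S=F_0$.

After an expansion, the terms of $S$ from distinct proposals have total conditional mean at most the previous value of $S$, by (10). The same holds after a contraction, because its decisions are independent and unbiased.

For the diagonal terms, note that each particle has $\zeta$-mass at most $2/K$. After a contraction this mass is $m_r/z_r^e$. After an expansion it is at most $m_{r-1}/(Dz_r^e)$, and $z^e_{r-1}/z^e_r\le D$. The diagonal terms thus total at most $6W/K$, which has mean $3/K$.

There are at most $2R$ steps. So the frozen martingale satisfies

$$\mathbb E\big(W-\tfrac12\big)^2\le\frac R{8K}+\frac{6R}K\le\frac{7R}K.$$

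Chebyshev's inequality for both values of $e$ gives $\mathbb P(\sigma\le R)\le1400R/(K\varepsilon^2)$. The two failure probabilities sum to at most $1425/1200^2<0.001$. ∎

### S4. Proof of Proposition 6

For a random variable $X$ on a finite set, let $\Delta(X\mid Y)$ be the expected divergence of its conditional law given $Y$ from the uniform law. Write $\Delta(X)$ when there is no conditioning.

**Lemma 7.** *Let the table $A$ have any law. Generate a query table $O$ from it as in Section 4.2, with signs of mean $\varrho$. Then $\Delta(O)\le(3\varrho^2/\beta)\Delta(A)$, where query words range over the pairs $(\lambda,c)$ with $\lambda\ne0$.*

*Proof.* First take a single word. Let $\Lambda=2^\beta$, and let $f\le\Lambda$ be the density of $A$ with respect to the uniform law. Divergence is at most $\chi^2$-divergence, so Parseval's identity gives

$$\Delta(O)\le\frac{\varrho^2}{\Lambda-1}\sum_{\lambda\ne0}\big(\mathbb E(-1)^{\langle\lambda,A\rangle}\big)^2=\frac{\varrho^2}{\Lambda-1}\,\mathbb E_{\rm unif}(f-1)^2.$$

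The function

$$\frac{f\ln f-f+1}{(f-1)^2}=\int_0^1\frac{1-t}{1+t(f-1)}\,dt$$

decreases in $f$. Its value at $\Lambda$ is at least $\ln\Lambda/(2(\Lambda-1))$, because $(\Lambda+1)\ln\Lambda\ge2(\Lambda-1)$. Hence $\Delta(O)\le2\varrho^2\Delta(A)/\ln\Lambda\le(3\varrho^2/\beta)\Delta(A)$.

For a whole table, order the words. The chain rule and convexity give

$$\Delta(O)=\sum_v\Delta(O_v\mid O_{<v})\le\sum_v\Delta(O_v\mid A_{<v})\le\frac{3\varrho^2}\beta\sum_v\Delta(A_v\mid A_{<v})=\frac{3\varrho^2}\beta\Delta(A).\qquad∎$$

Call the algorithm's memory, together with all queries so far, the *view*. We follow the divergence of its law under $\mathbb P_1$ from its law under $\mathbb P_0$, which starts at zero. All information quantities below are computed under $\mathbb P_1$.

**What one query adds.** A new table $A_t$ is uniform and independent of the view under both laws, so it cannot increase the divergence.

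Consider the query for a block $I$ of level $j$, and let $X_I$ be the view just before it. The pointer has the same conditional law under both hypotheses. Under $\mathbb P_0$, the query table is uniform and independent of the view and the pointer. By the chain rule and Lemma 7, the divergence increases by at most

$$\frac{3\cdot4^j\rho^2}\beta\cdot2^{2-j}\cdot\Delta(A_{U_I}\mid X_I).\tag{11}$$

Here we averaged over the pointer and used $|U_I|\ge2^{j-2}$. We also used that the divergences of marginal laws from uniform sum to at most that of the joint law.

**This information had to be stored throughout $I^+$.** Let $(M_t,H_t)$ be the memory and the list of queries just after the table $A_t$. Fix $t\in I^+$, and let $A'$ be the tables of the rounds in $I^+$ up to and including $t$.

The set $U_I$ is determined by $H_t$. Every query between this moment and the query for $I$ belongs to a block inside $I^+$. So $X_I$ is generated from $(M_t,H_t,A')$ using fresh randomness. Moreover, $A_{U_I}$ is uniform given $(H_t,A')$, since no query has pointed to $U_I$. By data processing,

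$$\Delta(A_{U_I}\mid X_I)\le\Delta(A_{U_I}\mid M_t,H_t,A')=\mathrm I(A_{U_I};M_t\mid H_t,A')\le\mathrm I(A_{I^-};M_t\mid H_t,A').$$

Call the last quantity $\iota(I,t)$. Averaging over the $2^{j-1}$ values of $t$ bounds (11) by

$$\frac{24\rho^2}\beta\sum_{t\in I^+}\iota(I,t).\tag{12}$$

**All levels share one memory.** By the chain rule,

$$\iota(I,t)=\sum_{u\in I^-}\mathrm I(A_u;M_t\mid H_t,A_{u+1},\dots,A_t).$$

For fixed $t$, the sets $I^-$ with $t\in I^+$ are disjoint. Indeed, of any two such blocks, the smaller lies in the second half of the larger. Consequently

$$\sum_{I:\,t\in I^+}\iota(I,t)\le\mathrm I(A_1,\dots,A_t;M_t\mid H_t)\le B.$$

Summing (12) over all blocks gives at most $24\rho^2nB/\beta$. The output is a function of the last query and the view preceding it, so the same bound holds for the output. ∎

### S5. Choice of parameters

We find parameters that satisfy (2) and have $\beta qJ\gtrsim B^*$. The notation is that of Section S2.

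**Case $R\ge128\tau$.** Let $n\ge4$ be the largest power of two not exceeding $R/(32\tau)$. Let $q$ be the largest power of two not exceeding $Kn/R$. Then $K/(128\tau)<q\le K/(32\tau)$, and $q\ge C_0n/2\ge C_1^2n$.

Put $\beta=\lfloor\min\{\tau b,d/32\}\rfloor\ge1$. Then $\beta q\asymp\Gamma$ and $\beta q\le\Gamma/32\le\tau s/32$. The left side of the first condition in (2) is therefore at most $18\tau n\le R$.

Let $J$ be the largest integer with $2^{J+1}\le n$ and $2^{J+4}\beta\le d$. Then $J\ge1$. We have $n\gtrsim R/\tau$, and if $L>\tau$ we also have $d/\beta\ge d/(\tau b)\ge L/\tau$. Hence $J\gtrsim1+\log(\min\{L,R\}/\tau)$, and (8) gives $\beta qJ\gtrsim B^*$.

**Case $R<128\tau$.** Here $\tau\ge2$, so $s<\chi(\tau/2)\le256^2\chi(R)$. Thus

$$B^*\le Rs\lesssim\min\{Kb,\ Kd/R\}.$$

Take $n=4$ and $J=1$. Let $q$ be the largest power of two not exceeding $\min\{4K/R,\ Rs/100\}$, and put

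$$\beta=\Big\lfloor\min\Big\{\frac{Rs}{100q},\ \frac{Rb}{200},\ \frac d{32}\Big\}\Big\rfloor\ge1.$$

The first condition in (2) holds because $12(1+R/25)\le R$. The second holds by the choice of $\beta$, and the third because $C_0$ is large.

If $Rs/100\le4K/R$, then $\beta q\ge q>Rs/200$. Otherwise $q>2K/R$, so $\beta q\gtrsim\min\{Rs,Kb,Kd/R\}\gtrsim Rs$. In both cases $\beta qJ\gtrsim B^*$. ∎

### S6. Proof of Corollary 4

Changing $K$ by a constant factor changes $B^*$ by at most that factor. Both choices of $K$ below satisfy (A).

**Upper bound.** Take $K=\lceil C'R/\delta^2\rceil$ for a large constant $C'$, and fix stable data. Freeze the run after the expansion at the first generation $\sigma$ with $\hat Z_\sigma/Z_\sigma\notin[1/2,2]$. Before $\sigma$ we have $m_{r-1}/m_r\le8Z_{r-1}/Z_r\le D$, so there is no halt.

Fix $u$. After each expansion or contraction at a generation $r\le u$, integrate $h_{r,u}/Z_r$ against the weighted particle measure. This gives a martingale that starts at 1. On $\{\sigma\ge u\}$ it equals $\hat Z_u/Z_u$ after the expansion at $u$.

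Up to freezing, each particle has mass at most $2Z_r/K$. By conditional independence and unbiasedness, each step adds variance at most

$$\frac2K\,\mathbb E\big[\hat\gamma_r(h_{r,u}^2)/Z_r;\ \sigma\ge r\big]\le\frac2K\,\pi_r(h_{r,u}^2).$$

The total is at most $4C_2R/K$. Chebyshev's inequality now gives

$$\mathbb P(\sigma\le R)=\sum_u\mathbb P(\sigma=u)\le\frac{16C_2R^2}K,\qquad\mathbb P\big(\sigma>R,\ |\hat Z_R/Z_R-1|>\delta\big)\le\frac{4C_2R}{K\delta^2}.$$

Since $\delta^2\le1/R$, the sum of these bounds is at most $20C_2/C'$, which is below $0.1$ for large $C'$. Theorem 2 completes the upper bound.

**Lower bound.** Take $K=\lfloor1200^2R/\delta^2\rfloor$, so that $\delta\le\varepsilon$. By the argument of Section 4.3, it suffices to show that with probability at least $0.99$ the hard data are stable and satisfy the first bound in (5).

That bound holds with probability at least $0.999$. It implies $0.9\le Z_r/z_r^e\le1.2$ for all $r,e$, and hence $Z_r/Z_{r-1}\ge\frac34\,2^{-b_0}\ge2^{3-b}$.

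For a history $x$ with activity bit $e$, put $\tilde h_{r,u}(x)=(z_r^e/z_u^e)\,Q_{r+1}\cdots Q_u1(x)$. This is a martingale in $u$, driven by the signs scored after generation $r$. By (9) and (10), its second moment is at most 3. Doob's inequality gives $\mathbb E\sup_u\tilde h_{r,u}(x)^2\le12$.

As a measure on histories, $\gamma_r$ depends only on the signs scored up to $r$, and its expected mass is at most $1.06z_r^0$. Therefore

$$\mathbb E\sum_{r=1}^R\gamma_r\big(\sup_u\tilde h_{r,u}^2\big)\big/z_r^0\le13R.$$

Under the first bound in (5), $h_{r,u}\le2\tilde h_{r,u}$ and $\pi_r\le2\gamma_r/z_r^0$. For large $C_2$, Markov's inequality then gives the second stability condition outside a further event of probability $0.001$. ∎
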